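# Optimal Rates for Robust Single–Window Estimation of a Monotone Generalized Regression Function

Claude

*Autonomous unpublished manuscript*

We determine how far local $M$–estimators in generalized regression can be improved by a better use of the same local empirical distribution. The design is equispaced, the responses follow a known exponential family with quadratic variance function, and the regression function is monotone with values in a compact interval. We consider all estimators that depend only on the unordered responses in a moving window. Among those with gross–error sensitivity at most $\gamma$, where $\gamma$ exceeds a constant, the minimax mean squared error has exact order $n^{-1/2}/\min\{\sqrt\gamma,\kappa(n)\}$. Here $\kappa(n)=\log n$ for Gamma responses, $\kappa(n)=\log n/\log\log n$ for Poisson and normal responses, and $\kappa(n)=1$ for binomial responses. The optimal estimator is a clipped median of a fitted mixing distribution. For unimodal regression functions, no window estimator improves on $n^{-1/2}$.

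*Key words and phrases:* deconvolution; gross–error sensitivity; minimax rates; nonparametric generalized regression; robust estimation

## 1 Introduction

Local $M$–estimators protect a nonparametric fit against anomalous responses. Bianco, Boente and Sombielle [2] developed two families of them for models in which $Y_i$ has distribution $F(\cdot,g(x_i))$ and $F$ is a known family, such as the Poisson or the Gamma. They proved consistency and asymptotic normality at a fixed continuity point of $g$. Their estimators use the data only through a locally weighted empirical distribution of the responses. With uniform weights, this amounts to the unordered responses in a window.

Since $F$ is known, that distribution carries more information than an $M$–estimator extracts. It estimates a mixture whose mixing law is the distribution of $g$ over the window. If $g$ is monotone, the median of the mixing law equals the value of $g$ at the centre, however steep $g$ may be. We ask how much the best functional of the local empirical distribution gains from this fact, and how much robustness it must give up.

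The closest results are those of Arias-Castro and Donoho [1]. For piecewise Lipschitz curves with additive noise, they showed that moving averages and moving medians both have worst–case mean squared error of order $n^{-1/2}$, and that a step function already forces this rate. Faster rates are available if the positions of the responses are used, as in the two–scale median of [1], or in isotonic regression, which attains $n^{-2/3}$ for monotone curves [14]. The edge–preserving smoothers of [3] and [7] also use positions, since they start from the central observation.

A second line of work concerns the recovery of one mixing law from one unordered sample. The rate $\log\log n/\log n$ in Wasserstein distance was obtained by [12] for uncoupled isotonic regression, by [13] for Gaussian mixtures and by [10] for Poisson mixtures. These results do not settle our question. The median is not continuous in Wasserstein distance, and a logarithmic error in every window would be far larger than $n^{-1/2}$.

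We obtain matching upper and lower bounds. A sensitivity $\gamma$ buys an improvement of order exactly $\sqrt\gamma$ over $n^{-1/2}$, up to a ceiling $\kappa(n)$ that no window estimator can pass. The order of the ceiling is decided by the sign of the quadratic coefficient of the variance function, so it differs between the two examples of [2]. The main step, Lemma 3.1, shows that approximate moments determine the medians of a moving window with a sharp error once the errors are summed over positions. From [12] we borrow smoothing by a power of $\sin z/z$ and the use of sorted random levels in a lower bound.

Section 2 defines the class of estimators and the optimal procedure. Upper bounds are given in Section 3, and lower bounds and the optimal rate in Section 4. All proofs are collected in the Appendix.

## 2 The estimators

### 2.1 General definitions

We observe independent responses $Y_i\sim F_{g_i}$, $1\le i\le n$, where $F_t=F(\cdot,t)$, $g_i=g(x_i)$ and $x_i=(i-0.5)/n$. Two assumptions are in force throughout.

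**F1.** $\{F_t\}$ is a known natural exponential family, with densities $\exp\{\eta y-b(\eta)\}$ with respect to a measure $\mu$, indexed by the mean $t=b'(\eta)$. Its variance is $V(t)=v_0+v_1t+v_2t^2$.

**F2.** $g$ takes values in a known compact interval $\tau$, of length $|\tau|>0$, contained in the interior of the mean domain.

Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on the family and on $\tau$. We write $\|\cdot\|$ for the supremum norm, and $F_G=\int F_s\,dG(s)$ for a probability law $G$ on $\tau$. The class of monotone functions from $[0,1]$ to $\tau$ is denoted by $\mathcal M$.

For an integer $0\le m\le n/8$, put $M=2m+1$ and
$$F_{n,i}(y)=\frac1M\sum_{|j-i|\le m}\mathbb I_{\{Y_j\le y\}}.$$
A *window estimator* has the form $\widehat g_i=T(F_{n,i})$, where $T$ is any measurable functional. It may depend on $n$, $m$, $\tau$ and the family. Leaving out incomplete windows, we measure its error by
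$$R_n(T,g)=\frac1n\sum_{i=m+1}^{n-m}\mathbb E(\widehat g_i-g_i)^2 .$$

We quantify robustness by a finite–sample version of the gross–error sensitivity of [6].

**Definition 2.1.** *We write $T\in\mathcal T_M(\gamma)$ if, for every $t\in\tau$, $\varepsilon\in[0,1]$ and distribution $Q$, the empirical distribution $\widehat F$ of $M$ independent draws from $(1-\varepsilon)F_t+\varepsilon Q$ satisfies*
$$\mathbb P\big(|T(\widehat F)-t|>\gamma(\varepsilon+M^{-1/2})\big)\le 1/4 .$$
*The class $\mathcal T_M(\infty)$ contains all functionals.*

By the Dvoretzky–Kiefer–Wolfowitz inequality [9], $\|\widehat F-F_t\|\le\varepsilon+2M^{-1/2}$ with probability at least $3/4$. Hence $T\in\mathcal T_M(2\Lambda)$ whenever
$$|T(F)-t|\le\Lambda\|F-F_t\|\qquad\text{for all } F \text{ and all } t\in\tau. \tag{1}$$

### 2.2 A deconvolved local median

Given a distribution function $F$, let $\widehat t$ minimize $\|F-F_t\|$ over $t\in\tau$, and let $d$ be the minimum. Let $\widehat G$ minimize $\|F-F_G\|$ over all laws on $\tau$, and let $\widehat u$ be its smallest median. These are minimum distance fits as in [5] and [4]. They exist by compactness, and we fix measurable versions. For a tuning constant $L\in[0,\infty]$, define
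$$T_L(F)=\begin{cases}\widehat t,& d\le M^{-1/4},\\ \text{the point of }[\,\widehat t-Ld,\ \widehat t+Ld\,]\text{ closest to }\widehat u,& d>M^{-1/4}.\end{cases}$$
The threshold prevents deconvolution from inflating the variance where $g$ is nearly constant. The clipping limits the effect of outliers. Note that $T_L\in\tau$ and $T_0=\widehat t$.

### 2.3 Some applications

The families satisfying **F1** were classified in [11]. For $s\ge16$, define $\kappa(s)$ as follows.

| Coefficient | Families | $\kappa(s)$ |
|---|---|---|
| $v_2<0$ | binomial | $1$ |
| $v_2=0$ | Poisson, normal | $\log s/\log\log s$ |
| $v_2>0$ | Gamma, negative binomial, generalized hyperbolic secant | $\log s$ |

Local $M$–estimators with a fixed score have bounded sensitivity under uniform versions of conditions B3, B5(i) and N5 of [2]. Indeed, suppose that for all $s,t\in\tau$ the function $\Psi(\cdot,t)$ has total variation at most $A$, that $\mathbb E_t\Psi(Y,t)=0$, and that $|\mathbb E_s\Psi(Y,t)|\ge c_\Psi|s-t|$. If $T(F)$ minimizes $|\int\Psi(y,t)\,dF(y)|$ over $\tau$, integration by parts gives
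$$c_\Psi|T(F)-s|\le\Big|\int\Psi(y,s)\,dF(y)\Big|+A\|F-F_s\|\le2A\|F-F_s\|,$$
so that (1) holds.

## 3 Upper bounds

Let $G_i$ be the empirical law of $g_{i-m},\dots,g_{i+m}$, and let $a_i$ be the range of these values. If $g$ is monotone, $g_i$ is the median of $G_i$. The first result is deterministic.

**Lemma 3.1.** *Let $0\le g_1\le\dots\le g_n\le1$, and let $m,k\ge1$ be integers. Let $e_i$ be the supremum of $|u-g_i|$ over all medians $u$ of all laws $H$ on $[0,1]$ such that*
$$\Big|\int s^j\,d(H-G_i)(s)\Big|\le e^{-8k},\qquad 1\le j\le2k. \tag{2}$$
*Then, for an absolute constant $C$,*
$$\sum_{i=m+1}^{n-m}\min(e_i,a_i)^2\le C\,\frac m{k^2}.$$

A single $e_i$ may be of order one, as happens next to a jump. The lemma shows that such positions are rare.

**Theorem 3.1.** *Assume **F1**, **F2** and $8\le m\le n/8$. Allow at most $\varepsilon M$ responses in each window to be replaced, in any data–dependent way, where $0\le\varepsilon\le M^{-1/4}/4$.*

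*(i) If $g$ has total variation at most $2|\tau|$, then $R_n(T_0,g)\le C\{M^{-1}+\varepsilon^2+M/n\}$.*

*(ii) If $v_2\ge0$, $L\in[1,\infty]$ and $g\in\mathcal M$, then*
$$R_n(T_L,g)\le C\left\{\frac1M+\varepsilon^2+\frac Mn\Big(\frac1L+\frac1{\kappa(M)^2}\Big)\right\}.$$

*(iii) $T_L$ satisfies (1) with $\Lambda=C_1+L$.*

**Remark 3.1.** Up to $\sqrt M$ arbitrary outliers in every window leave the order of these bounds unchanged.

## 4 Lower bounds and the optimal rate

In this section the data are not contaminated.

**Theorem 4.1.** *Assume **F1**, **F2** and $m\le n/8$, and put $R=\sup_{g\in\mathcal M}R_n(T,g)$.*

*(i) For every $T$, $R\ge c/M$.*

*(ii) For every $T$ and $m\ge8$, $R\ge cM/\{n\kappa(M)^2\}$.*

*(iii) If $T\in\mathcal T_M(\gamma)$, $\gamma\ge1$ and $C_0\gamma^4\le M\le n/(5\gamma)$, then $R\ge cM/(n\gamma)$.*

Combining the two theorems gives our main result.

**Theorem 4.2.** *Under **F1** and **F2** there are constants $n_0$ and $\gamma_0$ such that, for all $n\ge n_0$ and $\gamma\in[\gamma_0,\infty]$,*
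$$\frac{c\,n^{-1/2}}{\min\{\sqrt\gamma,\kappa(n)\}}\le\inf_{m\le n/8}\ \inf_{T\in\mathcal T_M(\gamma)}\ \sup_{g\in\mathcal M}R_n(T,g)\le\frac{C\,n^{-1/2}}{\min\{\sqrt\gamma,\kappa(n)\}}.$$
*The upper bound is attained with $M$ of order $\sqrt n\,\min\{\sqrt\gamma,\kappa(n)\}$, by $T_{\gamma/4}$ if $v_2\ge0$ and by $T_0$ if $v_2<0$.*

**Remark 4.1.** Without a robustness constraint, the best rate is $1/(\sqrt n\log n)$ for Gamma regression and $\log\log n/(\sqrt n\log n)$ for Poisson regression. A sensitivity of order $\kappa(n)^2$ is necessary and sufficient to reach it. Only the values of $g$ at the design points matter, so the theorem also holds for the class of smooth monotone functions with unrestricted slope.

One turning point is enough to remove the gain.

**Proposition 4.1.** *Under **F1** and **F2**, let $\mathcal U$ be the class of unimodal functions with values in $\tau$. Then $\inf_{m\le n/8}\inf_T\sup_{g\in\mathcal U}R_n(T,g)$ has exact order $n^{-1/2}$.*

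The ceiling $\kappa(n)$ is proved for uniform weights only. For bounded sensitivity, the lower bound extends to kernel weights.

**Proposition 4.2.** *Assume **F1** and **F2**. Let $K\ge0$ be continuous and even on $[-1,1]$, with $K(0)>0$. Replace the weights $1/M$ in $F_{n,i}$ by weights proportional to $K((j-i)/m)$ that add up to one. If $T$ satisfies (1) with $\Lambda\ge1$, then $\sup_{g\in\mathcal M}R_n(T,g)\ge c\,n^{-1/2}$ for all $1\le m\le n/8$, where $c$ also depends on $K$ and $\Lambda$.*

**Remark 4.2.** The $M$–estimators of Section 2.3 therefore have worst–case error at least of order $n^{-1/2}$, with uniform or Epanechnikov weights and any bandwidth in this range. With uniform weights, Theorem 4.2 shows that this order cannot be improved at bounded sensitivity.

## 5 Appendix

We use two published results. The first is the inequality of Marcus and Zinn [8]. For independent $Y_j$, real weights $w_j$ and $z>0$, it gives, with absolute constants,
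$$\mathbb P\Big(\sup_y\Big|\sum_jw_j\{\mathbb I_{\{Y_j\le y\}}-\mathbb P(Y_j\le y)\}\Big|>z\Big(\sum_jw_j^2\Big)^{1/2}\Big)\le Ce^{-cz^2}. \tag{3}$$
The second is due to Morris [11, Section 8]. If $f_t$ is the density of $F_t$ and $\pi_j=\prod_{l=0}^{j-1}(1+lv_2)$, then $\mathbb E_t(\partial_t^jf_t/f_t)^2=j!\,\pi_jV(t)^{-j}$. By the Cauchy–Schwarz inequality,
$$|\partial_t^j\,\mathbb E_t\varphi(Y)|\le\{j!\,\pi_jV(t)^{-j}\}^{1/2}\qquad\text{whenever }|\varphi|\le1. \tag{4}$$

### 5.1 Proofs of the results in Section 3

PROOF OF LEMMA 3.1. Split $\{m+1,\dots,n-m\}$ into consecutive blocks of $m$ indices, the last possibly shorter. For a block $B$, let $B^*$ be $B$ extended by $m$ indices on each side, and let $a$ be the range of $(g_j)_{j\in B^*}$. Each increment $g_{j+1}-g_j$ contributes to at most three of these ranges, so they add up to at most 3. It suffices to prove
$$\sum_{i\in B}\min(e_i,a)^2\le Cma/k^2. \tag{5}$$
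This is immediate if $a\le k^{-2}$. Otherwise put $q=\lceil k\sqrt a\rceil$, so that $q\le k$ and $q\le2k\sqrt a$. Change variables to $z=(s-\min_{B^*}g_j)/a$. Write $z_j\in[0,1]$ for the image of $g_j$, and keep the names $G_i$ and $H$ for the image laws.

*Step 1: smoothing.* Let $i\in B$ and let $H$ satisfy (2). Since $\sqrt a\log(1/a)\le2/e$, the moments of $H$ and $G_i$ in the variable $z$ differ, up to order $2q$, by at most
$$a^{-2q}4^ke^{-8k}\le e^{-3q}.$$
In particular, their moments of order $2q$ add up to at most $2+e^{-3q}$. By Taylor's formula, their characteristic functions differ at $\omega$ by at most
$$e^{-3q}\sum_{j=1}^{2q}\frac{|\omega|^j}{j!}+\frac{2|\omega|^{2q}}{(2q)!}.$$

Let $\xi$ be an independent variable with density proportional to $(\sin z/z)^4$. It is symmetric, $\mathbb E\xi^2<\infty$, $\mathbb P(\xi>z)\le Cz^{-3}$, and its characteristic function vanishes outside $[-4,4]$. Put $r=16/q$, and let $\widetilde H$ and $\widetilde G_i$ be the distribution functions obtained by adding $r\xi$. Fourier inversion over $|\omega|\le q/4$ gives
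$$\|\widetilde H-\widetilde G_i\|\le\frac1\pi\Big\{e^{-3q}e^{q/4}+2\Big(\frac e8\Big)^{2q}\Big\}\le e^{-2q}=:\delta. \tag{6}$$

Let $\psi(z)=(1+z^2)^{-1}$. Both $\psi(z+z')/\psi(z)$ and its reciprocal are at most $2(1+z'^2)$. Hence, for $\sigma\ge r$, adding $r\xi$ changes the expectation of $\psi((z-t)/\sigma)$ by at most a constant factor. As $\psi$ has total variation 2, (6) yields, for every $t$,
$$\int\psi\Big(\frac{z-t}\sigma\Big)dH\le C\int\psi\Big(\frac{z-t}\sigma\Big)dG_i+C\delta. \tag{7}$$

*Step 2: a condition necessary for a large error.* Fix $\sigma\in[r,1]$, and suppose that $H$ has a median $u\ge z_i+3\sigma$. Put $t=z_i+2\sigma$ and
$$N_i=\#\{j:\ i<j\le i+m,\ z_j\le z_i+\sigma\}.$$
Then
$$H([t+\sigma,\infty))\ge\frac12,\qquad G_i((t-\sigma,\infty))=\frac12-\frac{N_i+1/2}M.$$
For $|z-t|\ge\sigma$ we have $\mathbb P(r\xi>|z-t|)\le C(r/\sigma)^3\psi((z-t)/\sigma)$. Therefore
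$$1-\widetilde H(t)\ge\frac12-C\Big(\frac r\sigma\Big)^3\int\psi\Big(\frac{z-t}\sigma\Big)dH,$$
$$1-\widetilde G_i(t)\le\frac12-\frac{N_i+1/2}M+C\Big(\frac r\sigma\Big)^3\int\psi\Big(\frac{z-t}\sigma\Big)dG_i.$$
Together with (6) and (7), these inequalities imply
$$N_i+1\le C\Big(\frac r\sigma\Big)^3\sum_{j\in B^*}\psi\Big(\frac{z_j-z_i}\sigma\Big)+Cm\delta. \tag{8}$$

*Step 3: counting.* For $0\le l\le1/\sigma$, let $I_l=\{j\in B^*:l\sigma\le z_j<(l+1)\sigma\}$. By monotonicity, $I_l$ consists of consecutive indices. For $i\in I_l\cap B$ we have $N_i\ge\min(m,\max I_l-i)$, and the right side of (8) is at most
$$\beta_l=C\Big(\frac r\sigma\Big)^3\sum_{l'}\frac{|I_{l'}|}{1+(l-l')^2}+Cm\delta.$$
At most $\beta_l$ indices of $I_l\cap B$ satisfy (8). This is clear if $\beta_l\ge m$, because $|B|\le m$. If $\beta_l<m$, then (8) forces $\max I_l-i+1\le\beta_l$.

We sum over $l$, using $|B^*|\le3m$, and treat medians below $z_i-3\sigma$ by reflection. This gives
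$$\#\{i\in B:\ e_i/a>3\sigma\}\le Cm\{(r/\sigma)^3+\delta/\sigma\},\qquad r\le\sigma\le1.$$
Using the trivial bound $m$ for $s\le3r$, we conclude that
$$\sum_{i\in B}\min(e_i/a,1)^2=\int_0^12s\,\#\{i\in B:e_i/a>s\}\,ds\le Cm(r^2+\delta)\le Cm/q^2.$$
Since $a^2/q^2\le a/k^2$, (5) follows. □

The next lemma converts distances between mixtures into information on the mixing laws.

**Lemma 5.1.** *Assume **F1** and **F2**. Let $s,t\in\tau$, and let $G,H$ be laws on $\tau$.*

*(i) $c|s-t|\le\|F_s-F_t\|\le C|s-t|$. If $G$ has mean $t$, then $\|F_G-F_t\|\le C\int(s-t)^2dG(s)$.*

*(ii) If $v_2\ge0$, then $\int(s-t)^2dG(s)\le C\|F_G-F_t\|$.*

*(iii) If $v_2\ge0$, there are constants $c_0,M_0$ with the following property. If $M\ge M_0$ and $\|F_G-F_H\|\le M^{-1/4}$, then $k=\lfloor c_0\kappa(M)\rfloor\ge1$ and, after $\tau$ is mapped affinely onto $[0,1]$, the first $2k$ moments of $G$ and $H$ differ by at most $e^{-8k}$.*

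PROOF. (i) The upper bounds follow from (4) with $j=1,2$. For the lower bound, fix $y_0$ with $0<F_t(y_0)<1$. The derivative $\partial_tF_t(y_0)=\mathrm{Cov}_t(\mathbb I_{\{Y\le y_0\}},Y)/V(t)$ is negative and continuous on $\tau$, hence bounded away from zero.

(ii) The support of $\mu$ is infinite. Choose $y_1<y_2$, not atoms of $\mu$, so that $A_1=(-\infty,y_1]$, $A_2=(y_1,y_2]$ and $A_3=(y_2,\infty)$ have positive measure. Let $\theta\in(0,1)$ satisfy $\mathbb E_t(Y|A_2)=\theta\,\mathbb E_t(Y|A_1)+(1-\theta)\mathbb E_t(Y|A_3)$, and set
$$\varphi=\frac{\theta\,\mathbb I_{A_1}}{\mathbb P_t(A_1)}-\frac{\mathbb I_{A_2}}{\mathbb P_t(A_2)}+\frac{(1-\theta)\mathbb I_{A_3}}{\mathbb P_t(A_3)}.$$
Then $\mathbb E_t\varphi(Y)=\mathbb E_tY\varphi(Y)=0$ and $\varphi(y)(y-y_1)(y-y_2)\ge0$. The total variation of $\varphi$ is bounded uniformly in $t$.

Let $\nu$ be the difference between the natural parameters of $s$ and $t$. The function $e^{\nu y}$ exceeds its linear interpolant at $y_1,y_2$ by $\frac12\nu^2e^{\nu\zeta}(y-y_1)(y-y_2)$, for some $\zeta$ in the convex hull of $y,y_1,y_2$. Subtract the interpolant and keep only the contribution of the bounded set $A_2$. This gives
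$$\mathbb E_s\varphi(Y)=\frac{\mathbb E_t\varphi(Y)e^{\nu Y}}{\mathbb E_te^{\nu Y}}\ge c\nu^2\ge c(s-t)^2,$$
uniformly in $s,t\in\tau$. Integrate with respect to $G$ and use $\int\varphi\,d(F_G-F_t)\le C\|F_G-F_t\|$.

(iii) Define polynomials by $U_0=1$, $U_1(y)=y$ and
$$(1+jv_2)U_{j+1}=(y-jv_1)U_j-jv_0U_{j-1}.$$
The identity $\mathbb E_t(Y-t)U(Y)=V(t)\,\partial_t\mathbb E_tU(Y)$ gives $\mathbb E_tU_j(Y)=t^j$ by induction. A second induction gives $|\pi_jU_j(y)|\le(|y|+Aj)^j$ for complex $y$, where $A=1+|v_1|+|v_0|(1+v_2)$. By Cauchy's estimate, $|\pi_jU_j'(y)|\le(|y|+1+Aj)^j$.

By **F2** the laws $F_t$ have uniformly exponential tails. Hence $|F_G(y)-F_H(y)|\le C\|F_G-F_H\|^{1/2}e^{-c|y|}$, and integration by parts yields
$$\Big|\int s^jd(G-H)\Big|\le\int|U_j'|\,|F_G-F_H|\,dy\le\frac{(Cj)^j}{\pi_j}\,M^{-1/8}.$$
If $v_2=0$, then $\pi_j=1$. If $v_2>0$, then $\pi_j\ge\min(1,v_2)^jj!$. The affine change costs a factor at most $C^{2k}$. Thus the first $2k$ moments differ by at most $(Ck)^{2k}M^{-1/8}$ in the first case and $C^{2k}M^{-1/8}$ in the second. For $c_0$ small and $M$ large, both bounds are at most $e^{-8k}$. □

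PROOF OF THEOREM 3.1. For $t\in\tau$ we have $d\le\|F-F_t\|$ and $\|F_{\widehat t}-F_t\|\le2\|F-F_t\|$. Since $|T_L-\widehat t|\le Ld$, part (iii) follows from Lemma 5.1(i).

Fix $i$, apply the definitions of Section 2.2 to $F_{n,i}$, and put $\Delta=\|F_{n,i}-F_{G_i}\|$. The replaced responses change $\Delta$ by at most $\varepsilon$. By (3),
$$\mathbb E\Delta^2\le C(M^{-1}+\varepsilon^2),\qquad\mathbb P(\Delta>M^{-1/4}/2)\le C/M. \tag{9}$$
Let $\bar t$ be the mean of $G_i$. Lemma 5.1(i) gives $\|F_{G_i}-F_{\bar t}\|\le Ca_i^2$, so that
$$d\le\Delta+Ca_i^2,\qquad|\widehat t-g_i|\le C(a_i+\Delta). \tag{10}$$
If $g$ has total variation at most $2|\tau|$, then $\sum_ia_i\le4m|\tau|$. As $a_i\le|\tau|$, (9) and (10) prove (i).

For (ii), we may assume by reflection that $g$ is nondecreasing. We may also assume that $M\ge M_0$, since $T_L\in\tau$. By (9), it is enough to work on the event $\Delta\le M^{-1/4}/2$. Every median $u$ of a law $H$ satisfies $(u-t)^2\le2\int(s-t)^2dH(s)$ for all $t$. Applying this to $G_i$, Lemma 5.1(ii) gives
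$$(\widehat t-g_i)^2\le C(d+\Delta). \tag{11}$$

Suppose first that $d\le M^{-1/4}$. Then (10) and (11) give
$$(T_L-g_i)^2\le C\min(a_i+\Delta,M^{-1/8})^2\le C(\Delta^2+a_iM^{-1/8}).$$

Suppose now that $d>M^{-1/4}$. Then $\Delta\le d/2$, and (10) gives $\Delta\le Ca_i^2$. Since projection onto an interval is a contraction,
$$|T_L-g_i|\le|\widehat u-g_i|+(|\widehat t-g_i|-Ld)_+.$$
The last term is at most $Ca_i$ by (10). By (11), it is also at most $\sup_{z\ge0}(C\sqrt z-Lz)\le C/L$ for finite $L$, and it vanishes for $L=\infty$. Its square is therefore at most $Ca_i/L$.

To bound the first term, note that $\|F_{\widehat G}-F_{G_i}\|\le2\Delta$. On the one hand, this gives $\|F_{\widehat G}-F_{\bar t}\|\le Ca_i^2$, so $|\widehat u-g_i|\le Ca_i$ by Lemma 5.1(ii). On the other hand, $2\Delta\le M^{-1/4}$, so Lemma 5.1(iii) shows that $\widehat G$ satisfies (2) after rescaling, with $k=\lfloor c_0\kappa(M)\rfloor$. Hence $|\widehat u-g_i|\le C\min(e_i,a_i)$, with $e_i$ computed for the rescaled sequence.

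Take expectations and sum over $i$. Lemma 3.1, the bound on $\sum_i a_i$ and the inequality $M^{-1/8}\le C\kappa(M)^{-2}$ give (ii). □

### 5.2 Proofs of the results in Section 4

We write $V_-$ and $V_+$ for the minimum and maximum of $V$ on $\tau$.

PROOF OF THEOREM 4.1. (i) Take two constant functions with values $s,t\in\tau$ and $|s-t|=c/\sqrt M$. The Kullback–Leibler divergence between $F_s$ and $F_t$ is at most $C(s-t)^2$. For small $c$, the two laws of a window are therefore within total variation $1/2$. At each position, the two mean squared errors add up to at least $(s-t)^2/4$. This argument applies to any estimator that uses $M$ observations at each position.

(ii) By (i), we may assume that $m$ is large. Choose $[t_0-r_0,t_0+r_0]\subset\tau$ with $r_0>0$ and $r_0^2(1+|v_2|)\le V_-/4$. For $k\ge1$, consider the densities
$$p_\pm(u)=\tfrac12\pm\tfrac14\sin\{(k+1)\alpha\},\qquad u=\cos\alpha,\quad0\le\alpha\le\pi.$$
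For $j<k$, $\cos^j\alpha\,\sin\alpha$ is a sine polynomial of degree at most $k$. Hence $p_\pm$ integrate to one and have the same moments of order less than $k$. Let $P_\pm$ be the corresponding laws of $t_0+r_0u$, with quantile functions $Q_\pm$.

The function $f(u)=\sin\alpha\,\sin\{(k+1)\alpha\}$ is $2(k+1)$–Lipschitz in $u$, and $\int f(p_+-p_-)\,du=\pi/8$. Consequently,
$$\|Q_+-Q_-\|_{L^1(0,1)}\ge\frac{\pi r_0}{16(k+1)}. \tag{12}$$

Expand $\mathbb E_s\varphi(Y)$ at $s=t_0$, with remainder of order $k$. By (4), the total variation distance between $F_{P_+}$ and $F_{P_-}$ is at most
$$(r_0^2/V_-)^{k/2}(\pi_k/k!)^{1/2}.$$
For $v_2>0$ this is at most $2^{-k}$, because $\pi_k\le(1+v_2)^kk!$. For $v_2=0$ it is at most $(k!)^{-1/2}$. For $v_2<0$, $-1/v_2$ is the number of binomial trials, and the bound vanishes at $k=1-1/v_2$. In each case we can choose $k\le C\kappa(M)$ so that the distance is at most $1/(2m)$.

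For each sign, draw $m$ independent values from $P_\pm$, sort them, and assign them to $g_i$, $i\in I=\{m+1,\dots,2m\}$. Put $g_i=t_0-r_0$ to the left of $I$ and $g_i=t_0+r_0$ to its right. This defines a random element of $\mathcal M$.

Every window centred in $I$ contains all of $I$. Thus $(\widehat g_i)_{i\in I}$ depends only on the unordered responses in $I$ and on the responses outside $I$. The former are distributed as an unordered sample of size $m$ from $F_{P_\pm}$. The latter are independent of them and have the same law under both signs. The two laws of $(\widehat g_i)_{i\in I}$ are therefore within total variation $1/2$.

Define $\widehat Q(s)=\widehat g_{m+\lceil ms\rceil}$ and $Q_m(s)=g_{m+\lceil ms\rceil}$ on $(0,1)$. The triangle inequality gives
$$\mathbb E_+\|\widehat Q-Q_+\|_{L^1}+\mathbb E_-\|\widehat Q-Q_-\|_{L^1}\ge\tfrac12\|Q_+-Q_-\|_{L^1}.$$
Moreover, $Q_m$ is an empirical quantile function. The $L^1$ distance between quantile functions equals that between distribution functions, so $\mathbb E_\pm\|Q_m-Q_\pm\|_{L^1}\le r_0/\sqrt m$. By (12), for one of the signs and $m$ large,
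$$\mathbb E\,\frac1m\sum_{i\in I}|\widehat g_i-g_i|\ge\frac{\pi r_0}{64(k+1)}-\frac{r_0}{\sqrt m}\ge\frac ck.$$
The Cauchy–Schwarz inequality now gives $R\ge cm/(nk^2)$.

(iii) Write $t(\eta)=b'(\eta)$, and let $\phi_\eta$ be the density with natural parameter $\eta$. If $t(\eta)$ and $t(\eta+a)$ lie in $\tau$ and $p\in[0,1]$, the arithmetic–geometric mean inequality gives
$$(1-p)\phi_\eta+p\phi_{\eta+a}\ge\phi_\eta^{1-p}\phi_{\eta+a}^p\ge(1-V_+a^2/8)\,\phi_{\eta+pa}. \tag{13}$$
So a mixture of two nearby levels is a gross–error contamination of an intermediate level, with $\varepsilon=V_+a^2/8$.

Let $a=c_1/\gamma$ and $J=\lceil\gamma\rceil\le2\gamma$. Let $g$ be a staircase whose natural parameter increases by $a$ after each index $2lM$, $1\le l\le J$. The staircase fits in the design because $5\gamma M\le n$, and it fits in $\tau$ if $c_1$ is small. Choose $c_1$ small and then $C_0$ large, so that $\varepsilon\le1$ and
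$$\gamma(\varepsilon+M^{-1/2})\le V_-a/8 .$$

Consider one step, from $\eta$ to $\eta+a$. For each $1\le j\le m$ there is a window whose centre is at the lower level and which has exactly $j$ responses at the upper level. Let $\chi(j)$ be the probability that $|T-t(\eta)|\ge V_-a/8$ in that window, and put $\chi(j)=0$ for all other $j\in\{0,\dots,M\}$. If $S_p$ is binomial with parameters $M$ and $p$, the beta integral gives
$$\sum_{j=0}^M\chi(j)=(M+1)\int_0^1\mathbb E\chi(S_p)\,dp.$$

Fix $p\in[1/4,1/3]$. A window with $S_p$ responses at the upper level is distributed as an unordered independent sample from the mixture in (13). By Definition 2.1, $|T-t(\eta+pa)|\le V_-a/8$ with probability at least $3/4$. Also, $t(\eta+pa)-t(\eta)\ge V_-a/4$, and $\mathbb P(1\le S_p\le m)\ge3/4$ when $C_0$ is large. Hence $\mathbb E\chi(S_p)\ge1/2$, and $\sum_j\chi(j)\ge M/24$. Adding the contributions of the $J$ steps yields $R\ge cJMa^2/n\ge cM/(n\gamma)$. □

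PROOF OF THEOREM 4.2. Put $\Gamma=\min\{\sqrt\gamma,\kappa(n)\}$ and $\gamma_0=4\max(C_1,1)$. By Theorem 3.1(iii), $T_0$ and $T_{\gamma/4}$ belong to $\mathcal T_M(\gamma)$. If $M$ is of order $\sqrt n\,\Gamma$, then $\kappa(M)\ge c\kappa(n)$, and the upper bound follows from Theorem 3.1(i) and (ii).

For the lower bound, let $n$ be large. If $M\le n^{1/4}$ or $M\ge n^{3/4}$, parts (i) and (ii) of Theorem 4.1 give $R\ge cn^{-1/2}$. In the remaining range, use part (ii) if $\gamma>\kappa(n)^2$. Otherwise $\gamma\le\log^2n$, so the conditions of part (iii) hold. In both cases, together with part (i),
$$R\ge c\{M^{-1}+M/(n\Gamma^2)\}\ge cn^{-1/2}/\Gamma.\qquad\square$$

PROOF OF PROPOSITION 4.1. The upper bound is Theorem 3.1(i) with $M$ of order $\sqrt n$. For the lower bound, constant functions give $c/M$, which settles the case $m<2$. For $m\ge2$, put $s=\lfloor m/2\rfloor$. Let $g$ equal $\max\tau$ on $I=\{2m+1,\dots,2m+s\}$ and $\min\tau$ elsewhere. All windows centred in $I\cup(I+s)$ contain $I$, so their estimates have the same law. Half of their centres have value $\max\tau$ and half have value $\min\tau$. Hence $R_n(T,g)\ge s|\tau|^2/(2n)$, and the worst–case risk is at least $c(M^{-1}+M/n)\ge cn^{-1/2}$. □

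PROOF OF PROPOSITION 4.2. The bound $c/M$ holds by the proof of Theorem 4.1(i), so we may assume that $m$ is large. The weights are then at most $C/m$. Let $g$ have one step in the middle of the design, from natural parameter $\eta$ to $\eta+a$, with $a=c_1/\Lambda$.

As a centre $i$ at the lower level moves away from the step, the total weight $p_i$ of the upper level decreases from $1/2-O(1/m)$ to $0$, in increments of at most $C/m$. Thus at least $cm$ such centres have $p_i\in[1/4,1/3]$. At each of them, (13) and (3) give
$$\|F_{n,i}-F_{t(\eta+p_ia)}\|\le V_+a^2/8+Cm^{-1/2}$$
with probability at least $1/2$. For $c_1$ small and $m$ large, (1) then yields $|\widehat g_i-t(\eta+p_ia)|\le V_-a/8$, and so $|\widehat g_i-g_i|\ge V_-a/8$. The worst–case risk is therefore at least $c(M^{-1}+M/n)\ge cn^{-1/2}$. □

## References

[1] Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.*, **37**, 1172–1206.

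[2] Bianco, A. M., Boente, G. and Sombielle, S. (2011). Robust estimation for nonparametric generalized regression. *Statist. Probab. Lett.*, **81**, 1986–1994.

[3] Chu, C. K., Glad, I. K., Godtliebsen, F. and Marron, J. S. (1998). Edge-preserving smoothers for image processing. *J. Amer. Statist. Assoc.*, **93**, 526–541.

[4] Deely, J. J. and Kruse, R. L. (1968). Construction of sequences estimating the mixing distribution. *Ann. Math. Statist.*, **39**, 286–288.

[5] Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, **16**, 552–586.

[6] Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, **69**, 383–393.

[7] Hillebrand, M. and Müller, C. H. (2007). Outlier robust corner-preserving methods for reconstructing noisy images. *Ann. Statist.*, **35**, 132–165.

[8] Marcus, M. B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.*, **12**, 335–360.

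[9] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

[10] Miao, Z., Kong, W., Vinayak, R. K., Sun, W. and Han, F. (2024). Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *J. Amer. Statist. Assoc.*, **119**, 394–406.

[11] Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.*, **10**, 65–80.

[12] Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference*, **8**, 691–717.

[13] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

[14] Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.*, **30**, 528–555.
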